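\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\der}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathrm{CC}}

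\title{The Missing Faces of Exponential Weights in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient Descent, Exponentiated Gradient and many other instances of Mirror
Descent play the posterior mean of Exponential Weights (EW) for a suitable
prior. Mirror Descent is universal for online linear optimization. We show
that EW is not, and we determine what it can learn. A problem is learnable by
EW with some prior if and only if it is learnable with a Gaussian prior, that
is, by kernel Gradient Descent. For binary classes and bounded learning rates,
the number of rounds needed by the best prior equals, up to constants, the
one-way randomized communication complexity of the class. We then find the
optimal rate of EW for matrices of unbounded size with losses bounded in
Schatten $p$-norm, $2<p<\infty$. The smallest regret over all priors and all
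learning rates is $\Theta(T^{1-1/p})$, whereas Mirror Descent achieves
$\sqrt{pT}$. For $N\times N$ matrices in trace norm, every prior needs
$\Omega(\sqrt N)$ rounds at bounded learning rates, against $O(\ln N)$ for
Mirror Descent. The proofs turn any successful posterior into a communication
protocol, and rule out such protocols by a strong data processing inequality
for Wishart matrices.
\end{abstract}

\section{Introduction}

\emph{Exponential Weights} (EW) \citep{Vovk,LW} is the Bayesian way to learn
online: fix a prior, reweight it by the exponentiated losses, and act on the
posterior. \Citet{Faces} showed that this recipe reaches far beyond finite sets
of experts. On linearized losses, the posterior mean is Gradient Descent (GD)
if the prior is Gaussian, and it is Mirror Descent (MD) with any given regular
Bregman divergence if the prior comes from the matching exponential family.
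They propose to build the subject on EW. The usual foundation, MD, has a strong
argument in its favor: for essentially every online linear optimization problem
there is a regularizer with nearly optimal regret \citep{SST}. Is there also
always a prior?

In any fixed dimension the answer is yes, for an uninformative reason. As the
learning rate tends to infinity, the posterior collapses to a point, and
Laplace's method recovers any regularizer (Section~\ref{sec:escape}). The
question has content when the dimension is unbounded, or when the learning rate
may not grow with it. To answer it one has to consider every prior. A useful
prior need not be bounded or supported on the comparators, as the Gaussian
shows. It may depend on the horizon, and it may put its mass on nonlinear
functions of the loss vector.

We allow all of these, and show that the answer is no. Our starting point is
that a regret bound for EW forces its posteriors to form a one-way
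communication protocol for evaluating the comparators. Conversely, such
protocols can be assembled into a prior (Section~\ref{sec:protocol}). It
follows that whatever can be learned with some prior can be learned with a
Gaussian prior, and that the binary classes that EW can learn are those that
can be learned under pure differential privacy (Section~\ref{sec:learnability}).

Our main quantitative result is for matrices (Section~\ref{sec:matrix}). For
vectors with losses bounded in $p$-norm, a prior built from Poisson variables
nearly matches MD. For matrices with losses bounded in Schatten $p$-norm, no
prior improves on a Gaussian one by more than a constant factor, whatever the
learning rates, and EW loses a polynomial factor. Table~\ref{tab:rates}
collects the rates. The lower bounds hold for lazy EW on linear losses, with or
without projection of the mean onto the unit ball.

\begin{table}[t]
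\centering\small
\begin{tabular}{|l|c|c|}
\hline
Problem & EW with the best prior & Best learner\\
\hline
Vectors of any size, losses bounded in $p$-norm & $O(\sqrt T\ln^2T)$ & $\Theta(\sqrt T)$\\
Matrices of any size, losses bounded in Schatten $p$-norm & $\Theta(T^{1-1/p})$ & $\Theta(\sqrt T)$\\
$N\times N$ matrices, losses bounded in spectral norm & $\Omega(T)$ for $T\le c\sqrt N$ & $O(\sqrt{T\ln N})$\\
Lines in finite planes & $\Theta(T)$ & $\Theta(\sqrt T)$\\
\hline
\end{tabular}
\caption{Worst-case regret, for fixed $2<p<\infty$. The third row assumes
bounded learning rates. The other rows put no restriction on them.}
\label{tab:rates}
\end{table}

\paragraph{Related Work}
EW with a particular prior is known to be suboptimal in several settings, for
instance with the uniform prior on a combinatorial action set \citep{ABL}, and
\citet{CBL01} discuss the limits of mixture forecasters for the log loss.
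Limits of kernel methods, which correspond to Gaussian priors, are studied by
\citet{WV} and \citet{LS}; the latter relate margins to communication
complexity. \citet{LM} prove a lower bound for all priors in the PAC-Bayesian
framework, for a class that is not learnable online at all.

Our complexity measure is a real-valued version of the representation dimension
of \citet{BNS}. \citet{FX} identify that dimension with one-way communication
complexity and separate it from the Littlestone dimension, and \citet{AMSY}
give a related characterization by distributions over hypotheses. For priors on
bounded functions, the qualitative statements of Section~\ref{sec:learnability}
are close to these results. What we add there is the reduction for arbitrary
priors. It also controls the error probability sharply enough to make the
learning rate cancel in Section~\ref{sec:matrix}. The reduction adapts the
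locking sequences of \citet{BB}, and its converse uses chaining in the manner
of \citet{CBL99} and \citet{GG}.

For matrices of rank one and constant error probability, our communication
lower bound has the order $\sqrt N$ that is known from separations of quantum
and classical communication \citep{GKKRW}. The rate $T^{1-1/p}$ needs large
ranks and small error probabilities, for which we know of no earlier bound.
Deriving communication bounds from a test against independence goes back to
\citet{AC}; see also \citet{HLPS}. Bounding information through the covariances
of tilted posteriors is the entropic stability argument of \citet{CE}.

\section{Exponential Weights}\label{sec:EW}

Let $\X$ be a set and let $\U\subseteq[-1,1]^\X$ be a nonempty class of
comparators with $\U=-\U$. In round $t=1,\ldots,T$ the learner chooses a
function $w_t:\X\to\reals$, the adversary reveals
$(x_t,y_t)\in\X\times[-1,1]$, and the learner suffers the linear loss
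$-y_tw_t(x_t)$. The regret with respect to $u$ is
\[
 \regret_T(u)=\sum_{t=1}^Ty_t\big(u(x_t)-w_t(x_t)\big),
\]
and $\regret_T^*$ is its supremum over $u\in\U$ and over all sequences. We
write $\|w\|_\infty=\sup_x|w(x)|$, and we define the linear functional
$\theta_t$ by $\inner{\theta_t}{w}=\sum_{s\le t}y_sw(x_s)$.

A prior $P_1$ is the law of a random function $W$, that is, a distribution on
$\reals^\X$ with the product $\sigma$-algebra. The learning rates
$\eta_1,\ldots,\eta_T$ are any positive numbers, and $\bar\eta$ is their
maximum. Both may depend on $\U$ and $T$. The posteriors of lazy EW are
$\tilde P_1=P_1$ and
\begin{equation}\label{eq:EW}
 \der\tilde P_{t+1}(W)\;\propto\;e^{\eta_t\inner{\theta_t}{W}}\,\der P_1(W).
\end{equation}
The learner plays the mean $w_t=\E_{P_t}[W]$ of one of the distributions
\[
 P_t=\tilde P_t\quad\text{(unprojected EW)},\qquad
 P_t=\argmin_{P:\,\|\E_P[W]\|_\infty\le1}\kl(P\|\tilde P_t)\quad\text{(projected EW)}.
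\]
For the algorithm to be defined, \eqref{eq:EW} must be normalizable and have a
mean. For projected EW we also assume that this mean is a bounded function and
that the minimum is finite and attained. A statement about ``EW'' refers to
both versions.

\begin{example}[Online Linear Optimization]
Let $\U$ be the unit ball of a norm on $\reals^d$ and let $\X$ be the dual unit
ball, with $u(x)=\inner ux$. A prior on $w\in\reals^d$ gives the random
function $W(x)=\inner wx$. Its mean is automatically bounded, and the
constraint $\|\E_P[W]\|_\infty\le1$ says that $\E_P[w]\in\U$. Projected EW is
then exactly the lazy algorithm of \citet{Faces} on the domain $\U$.
\end{example}

Our upper bounds use two known guarantees \citep[Sections~2, 3.1
and~3.2]{Faces}.

\begin{lemma}[EW Regret]\label{lem:regret}
Consider unprojected EW.
\begin{enumerate}
\item[(a)] If $|W(x)|\le b$ almost surely for every $x$, and $\eta_t=\eta$, then
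$\regret_T(\E_Q[W])\le\kl(Q\|P_1)/\eta+\eta b^2T/2$ for every $Q$.
\item[(b)] Let $\phi$ map $\X$ into the ball of radius $b$ in a Hilbert space,
let $P_1$ be centered Gaussian with covariance $\inner{\phi(x)}{\phi(x')}$, and
let $\eta_0:=\eta_1\ge\eta_2\ge\cdots$. Then EW is lazy GD on the features
$\phi$, and for every vector $v$,
\[
 \regret_T\big(\inner v{\phi(\cdot)}\big)\le\frac{\|v\|^2}{2\eta_T}
 +\frac{b^2}2\sum_{t=1}^T\eta_{t-1}.
\]
\end{enumerate}
\end{lemma}

\section{Priors and Protocols}\label{sec:protocol}

Say that a distribution $Q$ on $\reals^\X$ \emph{represents} $u$ with accuracy
$\delta$ and confidence $L$ if
\[
 Q\big(|W(x)-u(x)|>\delta\big)\le e^{-L}\qquad\text{for every }x\in\X.
\]
The \emph{representation cost} of $\U$ is
\[
 \K(\delta,L)=\inf_\Pi\;\sup_{u\in\U}\;\inf\big\{\kl(Q\|\Pi):
 Q\text{ represents $u$ with accuracy $\delta$ and confidence }L\big\},
\]
where the reference distribution $\Pi$ is arbitrary. We abbreviate
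$\K(\delta)=\K(\delta,2)$. A sample from $Q$ need not be accurate at all points
at once, so the cost can be finite when $\U$ has no finite cover. It cannot
increase when $\X$ or $\U$ is made smaller.

The cost measures communication. In a \emph{one-way protocol}, Alice knows $u$,
Bob knows $x$, and they share a source of randomness. Alice sends one message,
from which Bob estimates $u(x)$. The next lemma is standard in spirit; compare
\citet{JRS}. It is proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $\K(\delta,L)\le5L\,\K(\delta)$ for all $L\ge1$.
\item[(b)] If $\K(\delta,L)<K$, then there is a one-way protocol with at most
$e^{2K+3}$ possible messages, one of which means ``abort'', such that for all
$u$ and $x$: Alice aborts with probability at most $2/3$, and the probability
that she does not abort and Bob errs by more than $\delta$ is at most $e^{-L}$.
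\end{enumerate}
\end{lemma}

\subsection{Exponential Weights as a Protocol}

Lemma~\ref{lem:regret} derives small regret from posteriors that are
concentrated and not too far apart. These two properties are also necessary.

\begin{theorem}[EW as a Protocol]\label{thm:protocol}
Let $T\ge4$ and $\eps>0$. If EW with some prior and some learning rates has
$\regret_T^*\le\eps T$, then
\[
 \K(16\eps,L)\le33LT\qquad\text{for all }L\ge\max\{1,\eps\bar\eta\}.
\]
\end{theorem}

The learning rates enter only through the range of $L$. Large rates allow a
longer message, but then the protocol must be proportionally more reliable.

The first step of the proof applies to any deterministic learner. It finds a
history after which no single round can move the learner away from a given
target.

\begin{lemma}[Locking]\label{lem:lock}
Suppose a deterministic learner has $\regret_T^*\le\eps T$, with $T\ge4$ and
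$\eps>0$. Then for every $u\in\U$ there is a history of some length $n\le T/2$
such that
\begin{enumerate}
\item[(a)] $|\inner{\theta_n}{u'}|\le2\eps T$ for all $u'\in\U$, and
\item[(b)] $\|w_{n+2}-u/2\|_\infty\le6\eps$ for every choice of $(x_{n+1},y_{n+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound $\eps T$ extends to the convex hull of $\U$ by linearity, and to
shorter histories by padding with $y_t=0$. Among the histories of length
$n\le T$ with $\regret_n(u/2)\ge2\eps n$, which include the empty one, take a
longest. Since $u/2$ is in the convex hull, $n\le T/2$, and so $n+2\le T$.
Part (a) follows from $\U=-\U$ and
\[
 \eps T\ge\regret_n\Big(\frac{u+u'}2\Big)
 =\regret_n(u/2)+\tfrac12\inner{\theta_n}{u'}\ge\tfrac12\inner{\theta_n}{u'}.
\]
By maximality, one more round adds less than $2\eps$ to the regret with respect
to $u/2$. Hence $\|w_{n+1}-u/2\|_\infty\le2\eps$, and round $n+1$ adds at least
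$-2\eps$. Two more rounds add less than $4\eps$. So round $n+2$ always adds
less than $6\eps$, which is (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:protocol}]
We may assume $\eps<1/16$, since otherwise $W=0$ represents every $u$. Fix $u$,
take its history from Lemma~\ref{lem:lock}, and write $\theta=\theta_n$ and
$\eta=\eta_{n+1}$. Then $\|w_{n+2}\|_\infty<1$ for every continuation. This
forces $P_{n+2}=\tilde P_{n+2}$ also for projected EW: otherwise, mixing a
little of $\tilde P_{n+2}$ into $P_{n+2}$ would keep it feasible and lower its
divergence.

\emph{Concentration.} Let $Q_u\propto e^{\eta\inner\theta W}P_1$ be the
distribution $P_{n+2}$ for $y_{n+1}=0$. For the continuation $(x,y)$, the
distribution $P_{n+2}$ is $Q'\propto e^{\eta yW(x)}Q_u$. Put
$V=W(x)-u(x)/2$. By Jensen's inequality and part (b) of the lemma,
\begin{equation}\label{eq:mgf}
 \E_{Q_u}\big[e^{\eta yV}\big]=\frac1{\E_{Q'}[e^{-\eta yV}]}
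 \le e^{\eta y\E_{Q'}[V]}\le e^{6\eta\eps}\qquad\text{for }y=\pm1.
\end{equation}

\emph{Divergence.} Suppose the history of $u'$ has the same length $n$, with
functional $\theta'$. Let $\mu$ and $\mu'$ be the means of $Q_u$ and $Q_{u'}$.
Then $\|\mu-\mu'-(u-u')/2\|_\infty\le12\eps$, so part (a) gives
\begin{equation}\label{eq:div}
 \kl(Q_u\|Q_{u'})+\kl(Q_{u'}\|Q_u)=\eta\inner{\theta-\theta'}{\mu-\mu'}
 \le\eta(4\eps T+2n\cdot12\eps)\le16\eta\eps T.
\end{equation}

\emph{Averaging.} Let $m=\lceil L/(\eta\eps)\rceil$, which depends only on $n$
and satisfies $L\le m\eta\eps\le2L$. Let $\bar Q_u$ be the law of
$\frac2m(W_1+\cdots+W_m)$ for independent $W_i\sim Q_u$. By \eqref{eq:mgf} and
Markov's inequality,
\[
 \bar Q_u\big(|W(x)-u(x)|>16\eps\big)\le2e^{6m\eta\eps-8m\eta\eps}
 \le2e^{-2L}\le e^{-L}.
\]
By \eqref{eq:div} and data processing, $\kl(\bar Q_u\|\bar Q_{u'})\le32LT$.
Choose one $u'$ for each of the at most $T$ lengths that occur, and let $\Pi$
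be the uniform mixture of the corresponding $\bar Q_{u'}$. Then
$\kl(\bar Q_u\|\Pi)\le32LT+\ln T\le33LT$ for all $u$.
\end{proof}

\subsection{Protocols as Exponential Weights}

A sum of EW learners whose rates are powers of two is again an EW learner, for
a convolution of rescaled priors. This lets a single prior carry out a chaining
argument (see Appendix~\ref{app:chain}).

\begin{theorem}[Protocols as EW]\label{thm:chain}
For every $T$ and $\delta\in(0,1)$ there are a prior and a constant learning
rate $\eta\le1/\delta$ for which unprojected EW satisfies
\[
 \regret_T^*\le3\delta T+40\sqrt T\sum_{j\ge0:\;2^j\delta<1}
 2^j\delta\sqrt{(j+1)\big(\K(2^j\delta)+1\big)}.
\]
\end{theorem}

Thus $\K$ plays the role for EW that sequential covering numbers play for
unrestricted learners \citep[see][]{BDR}. Suppose, for instance, that
$\K(\delta)=\Theta(\delta^{-a})$ as $\delta\to0$, with $a>2$. Then
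Theorem~\ref{thm:chain} with $\delta=T^{-1/a}$ gives regret $O(T^{1-1/a})$, and
Theorem~\ref{thm:protocol} with $L=2$ shows that no prior does better with
$\bar\eta\le T^{1/a}$.

\section{Learnability}\label{sec:learnability}

\subsection{Reduction to Gaussian Priors}

The choice of prior can change the regret considerably. It cannot enlarge the
set of learnable problems beyond those of GD.

\begin{theorem}[Gaussian Priors Suffice]\label{thm:gauss}
The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\eps>0$ there are a horizon $T\ge4$, a prior and learning
rates for which EW has $\regret^*_T\le\eps T$.
\item[(b)] $\K(\delta)<\infty$ for all $\delta>0$.
\item[(c)] There is a single centered Gaussian prior for which unprojected EW
with $\eta_t=1/\sqrt t$ has $\regret_T^*=o(T)$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:gauss}, builds the covariance of the Gaussian
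from the second moments of the reference distributions.

\subsection{Binary Classes}

For $\U\subseteq\{-1,+1\}^\X$, let $\CC(\U)$ be the least number of bits in a
one-way protocol that computes $u(x)$ with error probability at most $1/3$. Let
$\tau(\U)$ be the least $T\ge4$ for which EW has $\regret_T^*\le T/20$ with
some prior and some learning rates at most $1$.

\begin{corollary}\label{cor:binary}
There are universal constants $c,C>0$ such that
$c\,\CC(\U)\le\tau(\U)\le C\,\CC(\U)$. If $\CC(\U)=\infty$, then EW has
$\regret_T^*>T/20$ for all $T\ge4$, all priors and all learning rates.
\end{corollary}

The proof is in Appendix~\ref{app:binary}. \citet{FX} show that $\CC(\U)$ is,
up to constant factors, the sample complexity of learning $\U$ under pure
differential privacy with constant parameters. For unrestricted learners, the
analogue of $\tau(\U)$ is of the order of the Littlestone dimension $d$, since
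their minimax regret is $\Theta(\sqrt{dT})$ for $T\ge d$ \citep{ABDMNY}.

\begin{example}[Lines]
Let $\X$ be the disjoint union of the planes $\mathbb F_\rho^2$ over all primes
$\rho$. Let $\U$ consist of the functions that are $+1$ on one line and $-1$
elsewhere, and their negations. Two points determine a line, so each half of
the class can be learned with two mistakes. Trying one half and then the other
shows that $d\le5$, so the minimax regret is $O(\sqrt T)$. But the lines in
$\mathbb F_\rho^2$ need $\Omega(\ln\rho)$ bits \citep{Aaronson,FX}. Hence
$\CC(\U)=\infty$, and every instance of EW has linear regret.
\end{example}

\section{Matrix Prediction}\label{sec:matrix}

For a matrix $X$, let $\|X\|_p$ be the $p$-norm of its singular values. Fix
$2\le p\le\infty$ and let $1/p+1/q=1$. The \emph{matrix problem} of size $N$
has
\[
 \U=\{U:\|U\|_q\le1\},\qquad\X=\{X:\|X\|_p\le1\},\qquad
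 U(X)=\inner UX=\Tr(UX),
\]
where all matrices are real, symmetric and $N\times N$. For $N=\infty$ we take
the infinite matrices with finitely many nonzero entries. MD with the
regularizer $\|U\|_q^2$ has regret at most $\sqrt{(p-1)T}$ for every $N$. For
$p=\infty$, MD has regret $O(\sqrt{T\ln N})$ \citep{TRW,KST}.

\begin{theorem}[The Optimal Rate of EW for Matrices]\label{thm:matrix}
There are universal constants $c,C>0$ with the following property.
\begin{enumerate}
\item[(a)] Let $2\le p\le\infty$ and $T\ge4$. For every prior and all learning
rates, if $N\ge C(1+\bar\eta)T^2$, then EW has
\[
 \regret_T^*\ge c\,T^{1-1/p}.
\]
\item[(b)] Let $2<p<\infty$. For every $N\le\infty$ and $T$, unprojected EW
with a suitable Gaussian prior and constant learning rate has
\[
 \regret_T^*\le\big(4+(1-2^{2-p})^{-1/2}\big)\,T^{1-1/p}.
\]
\end{enumerate}
In particular, for $N=\infty$ and $2<p<\infty$, the infimum of $\regret_T^*$
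over all priors and all learning rates is $\Theta(T^{1-1/p})$.
\end{theorem}

The proof is in Appendix~\ref{app:matrix}. For $p=\infty$ the theorem says that
EW with bounded learning rates has linear regret for $\Omega(\sqrt N)$ rounds.
To learn in polylogarithmically many rounds, it needs a learning rate that is
almost linear in $N$. So the identification of Exponentiated Gradient
Plus-Minus with EW has no counterpart for matrices, even if one asks only for a
comparable regret bound.

The theorem is sharp in two more respects, as shown in
Appendix~\ref{app:sharp}. First, for $p=\infty$, a suitable prior reaches any
fixed average regret in $O(\sqrt N)$ rounds with a bounded learning rate.
Second, the obstruction disappears when the matrices commute: for diagonal
matrices with $N=\infty$ and $2<p<\infty$, EW achieves $O(\sqrt T\ln^2T)$.

\subsection{The Representation Cost of Matrices}

By Theorem~\ref{thm:protocol}, a lower bound for all learning rates follows
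from a lower bound on $\K(\delta,L)$ that is linear in $L$. The next theorem
gives one when $N$ is large.

\begin{theorem}[Cost of Matrices]\label{thm:cost}
There is a universal constant $c_0>0$ such that, for all integers $r\ge1$ and
$N\ge288r$, and all $16\le L\le c_0N$, the matrix problem of size $N$ satisfies
\[
 \K\big(10^{-4}(r/N)^{1/p},\,L\big)\;\ge\;\frac1{64}\min\Big\{\frac{LN}r,\ \sqrt{LN}\Big\}.
\]
\end{theorem}

In the proof (Appendix~\ref{app:cost}), Alice holds a random matrix $A$ of rank
$r$. Bob holds a noisy copy, either of $A$ or of an independent matrix. An
estimate of the inner product tells him which. If he is to err with probability
of order $e^{-L}$ in the independent case, then Alice's message must carry
$\Omega(L)$ nats of information about the noisy copy of $A$. We now show that a
short message carries very little.

\subsection{A Data Processing Inequality for Wishart Matrices}

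Let $1\le r\le N$ and let $\Xi\in\reals^{N\times r}$ have independent
$\mathcal N(0,1/N)$ entries. Let $G$ be an independent standard Gaussian vector
in the Euclidean space of symmetric matrices with inner product $\Tr(AB)$. Set
\begin{equation}\label{eq:channel}
 A=\Xi\Xi^\top,\qquad Y_s=sA+\sqrt s\,G,\qquad Y=Y_{\beta N},\qquad\beta=2^{-10}.
\end{equation}

\begin{lemma}\label{lem:sdpi}
If $M$ is a measurable function of $A$ that takes at most $e^k$ values, then
its mutual information with $Y$ satisfies
\[
 I(M;Y)\le1+\frac{(r+k+2)(k+2)}N.
\]
\end{lemma}

So, apart from the additive constant, only a fraction $O(r/N)$ of a message of
length $k\le r$ is informative about $Y$. The reason is that at this noise
level the posterior of $\Xi$ is still strongly log-concave, although $Y$ is
quadratic in $\Xi$. Two applications of the Poincar\'e inequality then bound
the posterior covariance of $A$ by $16r/N^2$ in every direction. The details
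are in Appendix~\ref{app:sdpi}.

\section{Other Versions of Exponential Weights}\label{sec:escape}

Theorem~\ref{thm:matrix}(a) asks that the dimension be large compared with the
learning rate, and our definition of EW allows projections only onto the unit
ball. Neither restriction can simply be dropped.

\begin{proposition}\label{prop:escape}
Let $\mathcal W\subset\reals^d$ be a convex body and let $\psi$ be continuous
and strictly convex on $\mathcal W$.
\begin{enumerate}
\item[(a)] As $\lambda\to\infty$, the predictions of unprojected EW with
learning rate $\lambda$ and prior density $\pi_\lambda\propto e^{-\lambda\psi}$
on $\mathcal W$ converge to the lazy MD predictions
$\argmax_{w\in\mathcal W}\{\inner{\theta_t}w-\psi(w)\}$, uniformly over bounded
$\theta_t$.
\item[(b)] For each $\lambda$, the same predictions as those of EW in (a) are
made by EW with learning rate $1$ and a compound Poisson prior on
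$(w,S)\in\reals^{d+1}$, projected onto $\{P:\E_P[S]=1\}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:escape}. By part (b), a freely chosen
constraint on the mean can simulate any regularizer. The learning is then done
by the projection, since by Theorem~\ref{thm:matrix} the exponential update
alone cannot do it.

\begin{remark}[Bounded Surrogate Losses]
Suppose a deterministic learner plays the mean of a distribution $P_t$ on
$[-1,1]^\X$ with $\kl(P_t\|P_1)\le BT$, however it is updated, and has
$\regret_T^*\le\eps T$ with $\eps\le1$ and $T\ge4$. Apply Lemma~\ref{lem:lock}
and take twice the average of $\lceil2/\eps^2\rceil$ samples from $P_{n+2}$.
Hoeffding's inequality gives $\K(16\eps)\le3BT/\eps^2$. This covers iProd and
Squint \citep{KvE} with $B=\ln3$, once their tilt by the learning rate is
absorbed into $P_t$. Run on any fixed set of bounded experts, these methods
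therefore also learn only what a Gaussian prior can learn.
\end{remark}

\section{Discussion}

Regularizers are more expressive than priors. A posterior can be sampled, which
\citet{Faces} point to as an advantage of EW. The same property limits it: the
samples form a short randomized description of the comparator, and some
learnable classes have none.

Three questions remain. First, our lower bounds treat lazy EW with learning
rates that do not depend on the data. They include greedy EW when the rate is
constant and there are no projections, since the two then coincide, but we have
not settled the general greedy case. Second, we have not treated unbounded
priors combined with curved surrogate losses. Third, with unrestricted learning
rates we have characterized learnability for every class, but we have no
general formula for the optimal rate. It would be interesting to know whether
that rate is determined by the minimax regret together with the growth of
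$\K(\delta,L)$ in $L$.

\appendix

\section{Proofs for Section~\ref{sec:protocol}}

We write $\clip_b$ for pointwise truncation to $[-b,b]$. We use repeatedly that
the KL divergence adds over independent copies and does not increase when the
same map is applied to both distributions. We also need a tail bound. If
$\kl(Q\|\Pi)\le K$ and $h=\der Q/\der\Pi$, then
$\E_Q[\max\{\ln h,0\}]\le K+1$, because $h\ln h\ge-1/e$. Therefore
\begin{equation}\label{eq:tail}
 Q(h>B)\le\frac{K+1}{\ln B}\qquad\text{for all }B>1.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

For (a), let $m\le3L+2\le5L$ be the least odd integer with $m\ge3L$, and take
the pointwise median of $m$ independent samples. It fails at $x$ only if half
of the samples fail. By the Chernoff bound, this has probability at most
$(4e^{-2}(1-e^{-2}))^{m/2}\le e^{-m/3}\le e^{-L}$.

For (b), let $\Pi$ be a reference distribution with cost below $K$, let $Q$
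represent Alice's input, and put $h=\der Q/\der\Pi$ and
$n=\lceil e^{2K+2}\rceil$. The shared randomness consists of independent
$W_1,\ldots,W_n\sim\Pi$ and $\zeta_1,\ldots,\zeta_n$ uniform on $[0,n]$. Alice
sends the first $i$ with $\zeta_i\le h(W_i)\le n$, and aborts if there is none.
Bob outputs $W_i(x)$. There are $n+1\le e^{2K+3}$ messages.

By \eqref{eq:tail}, $a=Q(h\le n)\ge1/2$. So Alice aborts with probability
$(1-a/n)^n\le e^{-1/2}<2/3$. For any event $E$, the probability that index $i$
qualifies and $W_i\in E$ is at most $Q(E)/n$. Sum over $i$ with
$E=\{|W(x)-u(x)|>\delta\}$ to bound the probability of an error. \qed

\subsection{Proof of Theorem~\ref{thm:chain}}\label{app:chain}

We may assume $\K(\delta)<\infty$. Let $\delta_j=2^j\delta$ and $L_j=2j+2$, and
let $J$ be the first index with $\delta_J\ge1$. For $j<J$, fix a reference
distribution $\Pi_j$ with cost below $\K(\delta_j,L_j)+1/2$. Given $u$, let
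$Q_j$ be the corresponding representation. Let $\Pi_J=Q_J$ be the point mass at
$0$. For $j<J$, define
\[
 \Delta_j=\clip_{3\delta_j}(Z_j-Z_{j+1}).
\]
Let $\Pi_j'$ be its law when $(Z_j,Z_{j+1})\sim\Pi_j\times\Pi_{j+1}$, and
$Q_j'$ its law when $(Z_j,Z_{j+1})\sim Q_j\times Q_{j+1}$. By
Lemma~\ref{lem:basic}(a),
\[
 \kl(Q_j'\|\Pi_j')\le K_j:=30(j+1)\big(\K(\delta_j)+1\big).
\]

\emph{Approximation.} Let $Z_j\sim Q_j$ be independent, and put
$\bar Z_j=u+\clip_{\delta_j}(Z_j-u)$. Then $\bar Z_J=0$ and
$\|\bar Z_0-u\|_\infty\le\delta$. At any $x$, both $\Delta_j$ and
$\bar Z_j-\bar Z_{j+1}$ lie in $[-3\delta_j,3\delta_j]$, and they agree except
with probability $e^{-L_j}+e^{-L_{j+1}}$. The second sequence telescopes, so
the means $u_j$ of $Q'_j$ satisfy
\[
 \Big\|\sum_{j<J}u_j-u\Big\|_\infty
 \le\delta+\sum_{j\ge0}6\cdot2^j\delta\,(1+e^{-2})e^{-2j-2}\le3\delta.
\]

\emph{One level.} Let $\lambda_j$ be the largest integer power of two that is
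at most $\min\{1,\sqrt{K_j/T}\}/\delta_j$. EW with prior $\Pi_j'$ and rate
$\lambda_j$ has regret at most $7\delta_j\sqrt{K_jT}$ with respect to $u_j$. If
$K_j\le T$, this follows from Lemma~\ref{lem:regret}(a) with $b=3\delta_j$.
Otherwise it follows from the trivial bound $6\delta_jT$.

\emph{All levels.} Let $\eta=\max_j\lambda_j\le1/\delta$ and
$m_j=\eta/\lambda_j\in\mathbb N$. Let $P_1$ be the law of
\[
 W=\sum_{j<J}\frac1{m_j}\sum_{i=1}^{m_j}\Delta_{j,i},\qquad
 \Delta_{j,i}\sim\Pi_j'\text{ independent}.
\]
Reweighting by $e^{\eta\inner{\theta_t}W}$ keeps the terms independent and
reweights each by $e^{\lambda_j\inner{\theta_t}{\Delta_{j,i}}}$. So the
prediction of EW with $P_1$ and $\eta$ is the sum of the predictions of the
levels. Its regret with respect to $\sum_ju_j$ is the sum of their regrets.
Adding $3\delta T$ and using $7\sqrt{30}<40$ completes the proof. \qed

\section{Proofs for Section~\ref{sec:learnability}}

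\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Clearly (c) implies (a). Theorem~\ref{thm:protocol} with
$L=\max\{2,\eps\bar\eta\}$ shows that (a) implies (b).

Assume (b). For $j\ge1$, put $\delta=2^{-j}$. By Lemma~\ref{lem:basic}(a) there
are $\Pi_j$ and $K_j<\infty$ such that every $u$ has a representation $Q$ with
accuracy $\delta$, failure probability at most $\delta$, and
$\kl(Q\|\Pi_j)\le K_j$. Let $\phi_j(x)=\clip_1(W(x))$, viewed as an element of
the unit ball of $L_2(\Pi_j)$. Then $|\E_Q[\phi_j(x)]-u(x)|\le3\delta$.

Put $h=\der Q/\der\Pi_j$, $B_j=e^{(K_j+1)/\delta}$ and
$v=h\mathbf 1\{h\le B_j\}$. Then $\|v\|^2\le B_j$, and \eqref{eq:tail} gives
\[
 |\inner v{\phi_j(x)}-u(x)|\le4\delta\qquad\text{for all }x.
\]
Take the Gaussian prior with features $\phi=\bigoplus_j2^{-j}\phi_j$, which
have norm at most $1$. Lemma~\ref{lem:regret}(b), applied to $2^jv$ in the
$j$-th summand, gives
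\[
 \regret_T^*\le4\cdot2^{-j}T+\tfrac12\,4^jB_j\sqrt T+\sqrt T+1
\]
for every $j$. This proves (c). \qed

\subsection{Proof of Corollary~\ref{cor:binary}}\label{app:binary}

Let $\K=\K(4/5)$. We first show that $\CC(\U)=\Theta(\K+1)$. Note that
$\CC(\U)\ge1$, because $\U=-\U$.

Run four independent copies of the protocol of Lemma~\ref{lem:basic}(b) with
$L=4$, and output the sign of the first estimate that is not aborted. This uses
$O(\K+1)$ bits and errs with probability at most $(2/3)^4+4e^{-4}<1/3$.
Conversely, by a majority vote over a constant number of repetitions, some
protocol with $b=O(\CC(\U))$ bits errs with probability at most $e^{-2}$. Let
$W$ be Bob's output as a function of $x$. Let $Q$ be its law for Alice's
message, and $\Pi$ its law for a uniformly random message. Then
$Q\le2^b\Pi$, so $\K\le b\ln2$.

Theorem~\ref{thm:protocol} with $\eps=1/20$ and $L=2$ gives
$\K\le66\tau(\U)$. With $L=\max\{2,\bar\eta\}$ it gives the statement about
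$\CC(\U)=\infty$. For the upper bound on $\tau(\U)$, take a reference
distribution for confidence $6$ with cost at most $K=30\K+1$, and replace $W$
by its sign. With this prior and $\eta=\sqrt{2K/T}$,
Lemma~\ref{lem:regret}(a) gives $\regret_T^*\le2e^{-6}T+\sqrt{2KT}$. For
$T\ge1000K$ this is at most $T/20$, and $\eta\le1$. \qed

\section{Proofs for Section~\ref{sec:matrix}}

\subsection{Proof of Lemma~\ref{lem:sdpi}}\label{app:sdpi}

We use three published facts.
\begin{enumerate}
\item[(i)] An $N\times r$ matrix of independent standard Gaussians has spectral
norm above $\sqrt N+\sqrt r+z$ with probability at most $e^{-z^2/2}$ \citep{DS}.
\item[(ii)] If a density is proportional to $e^{-V}$ with
$\nabla^2V\succeq\alpha I$, then $\Var(g)\le\E\|\nabla g\|^2/\alpha$ for smooth
$g$ \citep{BL}.
\item[(iii)] For a square-integrable random vector $A$, observed through the
Gaussian channel $Y_s$ of \eqref{eq:channel},
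$I(A;Y_{s_0})=\frac12\int_0^{s_0}\E\|A-\E[A\mid Y_s]\|_2^2\,\der s$ \citep{GSV}.
\end{enumerate}
The matrix $G$ has the law of $(Z+Z^\top)/2$ for $Z$ with independent standard
Gaussian entries. So by (i), except with probability $2e^{-N/2}$, we have
$\|A\|_\infty\le9$ and $\|G\|_\infty\le3\sqrt N$. In that case
\begin{equation}\label{eq:good}
 \|Y_s\|_\infty\le(9\beta+3\sqrt\beta)N\le N/8\qquad\text{for all }s\le\beta N.
\end{equation}
Since $M$ is a function of $A$, we have $I(M;Y)=I(A;Y)-I(A;Y\mid M)$. Apply
(iii) to both terms. By the orthogonality of conditional expectations,
\begin{equation}\label{eq:immse}
 I(M;Y)=\frac12\int_0^{\beta N}\E\|D_s\|_2^2\,\der s,\qquad
 D_s=\E[A\mid Y_s,M]-\E[A\mid Y_s].
\end{equation}
Fix $s\in(0,\beta N]$.

\emph{Posterior covariance.} Given $Y_s=y$, the matrix $\Xi$ has density
\[
 \mu_y(\Xi)\propto\exp\Big(-\frac N2\|\Xi\|_2^2+\Tr(\Xi^\top y\,\Xi)
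 -\frac s2\|\Xi\|_4^4\Big),
\]
where we used $\|A\|_2^2=\|\Xi\|_4^4$. The fourth power of a norm is convex.
Hence, whenever $\|y\|_\infty\le N/4$, fact (ii) applies with $\alpha=N/2$.

The density is even, so $\Xi$ has mean zero. For a unit vector $v$, apply (ii)
to each of the $r$ coordinates of $\Xi^\top v$. This gives
$v^\top\E_{\mu_y}[A]v\le2r/N$. Now let $B$ be symmetric with $\|B\|_2=1$. The
gradient of $\inner BA$ with respect to $\Xi$ is $2B\Xi$, so a second
application of (ii) gives
\begin{equation}\label{eq:cov}
 \Var_{\mu_y}\inner BA\le\frac8N\Tr\big(B^2\E_{\mu_y}[A]\big)\le\frac{16r}{N^2}.
\end{equation}

\emph{Effect of the message.} Suppose $\|y\|_\infty\le N/8$ and
$0<\lambda\le N/8$. Reweighting $\mu_y$ by $e^{\lambda\inner BA}$ gives
$\mu_{y+\lambda B}$, to which \eqref{eq:cov} applies. Thus the second
derivative of the cumulant generating function of $\inner BA$ is at most
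$16r/N^2$ on this range, and
\[
 \ln\E_{\mu_y}\exp\big(\lambda\inner B{A-\E_{\mu_y}[A]}\big)\le\frac{8r\lambda^2}{N^2}.
\]
Let $e^{-\kappa}$ be the conditional probability, given $Y_s$, of the observed
value of $M$. Conditioning on that value multiplies the expectation of a
nonnegative variable by at most $e^\kappa$. By Jensen's inequality,
$\lambda\inner B{D_s}\le\kappa+8r\lambda^2/N^2$. As $B$ is arbitrary,
\[
 \|D_s\|_2\le\inf_{0<\lambda\le N/8}\Big\{\frac\kappa\lambda+\frac{8r\lambda}{N^2}\Big\}.
\]
If $\kappa\le r/8$, the infimum is $\sqrt{32r\kappa}/N$. Otherwise
$\lambda=N/8$ gives at most $16\kappa/N$. So
\[
 \|D_s\|_2^2\le\frac{32r\kappa+256\kappa^2}{N^2}
 \qquad\text{whenever }\|Y_s\|_\infty\le N/8.
\]
Since $M$ takes at most $e^k$ values, $\Pr(\kappa>k+z)\le e^{-z}$ for $z\ge0$.
Hence $\E[\kappa]\le k+2$ and $\E[\kappa^2]\le(k+2)^2$.

\emph{The remaining event.} The event $F=\{\|Y_s\|_\infty>N/8\}$ is determined
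by $Y_s$, and $\E[\|D_s\|_2^2\mid Y_s]\le\E[\|A\|_2^2\mid Y_s]$. Also
$\|A\|_2\le\Tr A$, and $\Tr A/r$ is an average of squared standard Gaussians,
so $\E\|A\|_2^4\le105r^4$. By Cauchy--Schwarz and \eqref{eq:good},
\[
 \E\big[\|D_s\|_2^2\mathbf 1_F\big]\le\sqrt{105r^4\cdot2e^{-N/2}}\le15N^2e^{-N/4}.
\]
Substituting both parts into \eqref{eq:immse} yields
\[
 I(M;Y)\le\frac{r(k+2)}{64N}+\frac{(k+2)^2}{8N}+\frac{15}{2048}N^3e^{-N/4}.
\]
The last term is largest at $N=12$, where it is less than $1$. \qed

\subsection{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

Let $A$, $G$ and $Y$ be as in \eqref{eq:channel}. Let $A'=\Xi'\Xi'^\top$ be an
independent copy of $A$, and put $Y'=\beta NA'+\sqrt{\beta N}G$. Then $Y'$ has
the law of $Y$ and is independent of $A$.

\emph{A typical event.} Let $E$ be the event that
\[
 \|A\|_\infty\le9,\quad\|G\|_\infty\le3\sqrt N,\quad\Tr A\ge0.9r,\quad
 |\inner AG|\le\frac{r\sqrt{\beta N}}8,\quad\inner A{A'}\le\frac r8.
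\]
The first two conditions were treated above. The third fails with probability
$e^{-\Omega(Nr)}$, since $N\Tr A$ is $\chi^2$ with $Nr$ degrees of freedom.

For the last two, condition on an $A$ with $\|A\|_\infty\le9$. Then $\inner AG$
is centered Gaussian with variance at most $81r$, so the fourth fails with
probability at most $2e^{-\Omega(Nr)}$. Next, $A$ is at most $9$ times the
projection onto its range, so $\inner A{A'}\le9\chi^2/N$ for a $\chi^2$
variable with $r^2$ degrees of freedom. The fifth condition can therefore fail
only if $\chi>\sqrt{rN/72}$. This threshold is at least $2r\ge2\E[\chi]$,
because $N\ge288r$. By Gaussian concentration, the probability is at most
$e^{-rN/576}$.

Consequently $\Pr(E)\ge1-e^{-L}$ for $16\le L\le c_0N$, if $c_0$ is small enough.

\emph{The inputs.} Define
\[
 U=\frac A{9r^{1/q}},\qquad X(y)=\frac{8y}{N^{1+1/p}},\qquad
 \gamma=\frac{8\beta}9\Big(\frac rN\Big)^{1/p}.
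\]
Then $U\in\U$ if $\|A\|_\infty\le9$, and $X(y)\in\X$ if $\|y\|_\infty\le N/8$.
On $E$ we have $\|A\|_2^2\ge(\Tr A)^2/r\ge0.81r$. Hence
$\inner AY\ge0.68\beta Nr$ and $\inner A{Y'}\le0.25\beta Nr$, that is,
\begin{equation}\label{eq:gap}
 \inner U{X(Y)}\ge0.68\gamma,\qquad\inner U{X(Y')}\le0.25\gamma.
\end{equation}

\emph{The test.} The accuracy in the theorem is less than $\gamma/8$. Let $K$
be any number larger than $\K(\gamma/8,L)$, and take the protocol of
Lemma~\ref{lem:basic}(b), with shared randomness $\omega$. Alice runs it on
$U$, but aborts if $\|A\|_\infty>9$. Call her message $M$. Bob, who holds a
matrix $y$, \emph{accepts} if $\|y\|_\infty\le N/8$, Alice has not aborted, and
his estimate for the input $X(y)$ is at least $\gamma/2$. To make everything
measurable, both first round their inputs to fixed finite nets of $\U$ and
$\X$, fine enough to change inner products by at most $\gamma/32$.

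By \eqref{eq:good} and \eqref{eq:gap}, Bob accepts $Y$ with probability at
least $(1-e^{-L})(1/3-e^{-L})\ge1/4$. He accepts $Y'$ with probability at most
$2e^{-L}$.

\emph{Information.} The KL divergence between Bernoulli distributions with
means $a$ and $b$ is at least $a\ln(1/b)-\ln2$. So data processing gives
\[
 I(M;Y\mid\omega)=\kl\big(\mathrm{law}(\omega,M,Y)\,\|\,\mathrm{law}(\omega,M,Y')\big)
 \ge\frac{L-\ln2}4-\ln2\ge\frac L4-1.
\]
For each fixed $\omega$, Lemma~\ref{lem:sdpi} applies with $k=2K+3$. Since
$L/4-2\ge L/8$, we obtain $(r+2K+5)(2K+5)\ge LN/8$, and therefore
\[
 2K+5\ge\min\Big\{\frac{LN}{16r},\frac{\sqrt{LN}}4\Big\}.
\]
The right-hand side is at least $10$, so $K$ is at least a quarter of it. \qed

\subsection{Proof of Theorem~\ref{thm:matrix}}\label{app:matrix}

\emph{Lower bound.} Put $L=16+\bar\eta$ and $D=2^{12}T$. Let $N'\le N$ be a
finite size with $N'\ge C(1+\bar\eta)T^2$. For $C$ large enough, $N'\ge LD^2$
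and $L\le c_0N'$. Let $r=\lfloor N'/D\rfloor$, so that $D\le N'/r\le2D$. The
problem of size $N'$ is a restriction of the problem of size $N$, so
Theorem~\ref{thm:cost} gives
\[
 \K\big(10^{-4}(2D)^{-1/p},L\big)\ge LD/64=64LT.
\]
Let $\eps=10^{-4}(2D)^{-1/p}/16$. Then $L\ge\max\{1,\eps\bar\eta\}$, so
$\regret_T^*\le\eps T$ would contradict Theorem~\ref{thm:protocol}. Hence
$\regret_T^*>\eps T\ge10^{-4}\,2^{-11}\,T^{1-1/p}$.

\emph{Upper bound.} Let $\delta=2T^{-1/p}$ and $s_l=2^{-l}$ for $l\ge0$. For
$X\in\X$, let $X_l$ be the part of its spectral decomposition with eigenvalues
of absolute value in $(s_l/2,s_l]$. For $U\in\U$ with eigenvalues $a_i$, let
$U_l$ be the part with $\delta|a_i|^{q-1}\le s_l$. In the Hilbert space of
sequences of matrices with square-summable entries, define
\[
 \phi(X)=\big(s_l^{p/2-1}X_l\big)_{l\ge0},\qquad
 v=\big(s_l^{1-p/2}U_l\big)_{l\ge0}.
\]
Then $\|\phi(X)\|^2\le2^{p-2}\|X\|_p^p\le2^{p-2}$. Summing geometric series and
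using $(q-1)(2-p)=q-2$,
\begin{align*}
 \|v\|^2&=\sum_{i:\,a_i\ne0}a_i^2\sum_{l:\,s_l\ge\delta|a_i|^{q-1}}s_l^{2-p}
 \le\frac{\delta^{2-p}}{1-2^{2-p}},\\
 |\inner UX-\inner v{\phi(X)}|&\le\sum_ls_l\|U-U_l\|_1
 =\sum_i|a_i|\sum_{l:\,s_l<\delta|a_i|^{q-1}}s_l\le2\delta.
\end{align*}
Lemma~\ref{lem:regret}(b) with the best constant learning rate now gives
\[
 \regret_T^*\le2\delta T+(1-2^{2-p})^{-1/2}(2/\delta)^{p/2-1}\sqrt T,
\]
which is the claimed bound. \qed

\subsection{Sharpness of Theorem~\ref{thm:matrix}}\label{app:sharp}

\emph{Spectral norm.} For $p=\infty$ it suffices to compete with the extreme
points $\pm vv^\top$ of $\U$, where $v$ is a unit vector. We use a Gaussian
form of the protocol of \citet{Raz}. For $k>0$, let
$W(X)=\sigma(\xi^\top X\xi-\Tr X/k)$. Under $\Pi$, the sign $\sigma$ is uniform
and $\xi\sim\mathcal N(0,I/k)$. Under $Q$, the sign is that of the comparator
and $\xi\sim\mathcal N(v,I/k)$. Then $\kl(Q\|\Pi)\le k/2+\ln2$, and $W(X)$ is
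unbiased with variance at most $4/k+2N/k^2$. By Chebyshev's inequality, the
class of extreme points has $\K(\delta)=O(\sqrt N/\delta+1/\delta^2)$. Now
apply Theorem~\ref{thm:chain} with a constant $\delta$.

\emph{Diagonal matrices.} Here comparators $a$ and instances $x$ are finitely
supported vectors with $\|a\|_q\le1$ and $\|x\|_p\le1$, and $2<p<\infty$. Fix
$\delta\in(0,1)$. Under $\Pi$, let $\nu_{i,s,\sigma}$ be independent Poisson
variables with means $\delta^{p-4}s^p$, for $i\in\mathbb N$,
$s\in\{1,\frac12,\frac14,\ldots\}$ and $\sigma=\pm1$. Put
\[
 W(x)=\delta^2\sum_{i,\sigma}\ \sum_{s\le|x_i|/\delta}\frac{\sigma x_i}s\,\nu_{i,s,\sigma}.
\]
To represent $a$, for each $a_i\ne0$ round $|a_i|^{q-1}$ up to a power of two
$s_i$, and raise the mean of $\nu_{i,s_i,\mathrm{sign}(a_i)}$ by
$m_i=\delta^{-2}|a_i|s_i$.

Raising a Poisson mean from $b$ to $b+m$ costs divergence at most
$m\ln(1+m/b)$. Here $m/b\le\delta^{2-p}$ and $\sum_im_i\le2\delta^{-2}$, so the
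total is at most $2\delta^{-2}\ln(1+\delta^{2-p})$. The bias of $W(x)$ is at
most $\sum_i|a_i|\delta s_i\le2\delta$. Its variance is at most
\[
 2\delta^p\sum_ix_i^2\sum_{s\le|x_i|/\delta}s^{p-2}+\delta^2\sum_ix_i^2|a_i|^{2-q}
 \le\Big(\frac2{1-2^{2-p}}+1\Big)\delta^2,
\]
by H\"older's inequality. Hence $\K(\delta)=O(\delta^{-2}\ln(e/\delta))$, and
Theorem~\ref{thm:chain} with $\delta=T^{-1/2}$ gives regret $O(\sqrt T\ln^2T)$.

\section{Proof of Proposition~\ref{prop:escape}}\label{app:escape}

For (a), the posterior at $\theta$ has density proportional to
$\exp(\lambda(\inner\theta w-\psi(w)))$ on $\mathcal W$. Take any sequences
$\lambda_n\to\infty$ and $\theta^{(n)}\to\theta$. The functions
$\inner{\theta^{(n)}}w-\psi(w)$ converge uniformly to a continuous function
with a unique maximizer, and every neighborhood of that point has positive
volume in $\mathcal W$. So both the posterior means and the maximizers converge
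to it. By compactness, the convergence is uniform over bounded sets of $\theta$.

For (b), let $(w,S)=\lambda\sum_{i=1}^\nu(z_i,1)$, where $\nu$ is Poisson with
mean $1/\lambda$ and the $z_i\sim\pi_\lambda$ are independent. Reweighting by
$e^{\inner\theta w+\alpha S}$ turns the $z_i$ into a Poisson process with
intensity $\lambda^{-1}e^{\lambda\inner\theta z+\lambda\alpha}\pi_\lambda(z)$.
Under this distribution $P^*$,
\[
 \E[(w,S)]=e^{\lambda\alpha}\int(z,1)\,e^{\lambda\inner\theta z}\pi_\lambda(z)\,\der z.
\]
Choose $\alpha$ such that $\E[S]=1$. Then $\E[w]$ is the prediction of EW in
(a). Moreover, if $\tilde P$ is the unprojected posterior, then
$\kl(P\|\tilde P)-\kl(P\|P^*)$ is constant over all $P$ with $\E_P[S]=1$. So
$P^*$ is the projection of $\tilde P$. \qed

\end{document}
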